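# A Sharp Lower Bound on the Scale Factor for Binary Cross-Entropy in Low-Dimensional Normalized Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-entropy (CE) and binary cross-entropy (BCE) are both used to train classifiers on normalized features. Li et al. (2026a) proved that, for $K$ classes in dimension $d\ge K-1$, the two losses have the same optimal geometry at every scale factor $\gamma$. We show that this agreement breaks down in low dimension, where the global minimizers of BCE merge different classes. On the circle we find the sharp threshold. For $\gamma\ge1$, the training accuracy of every BCE minimizer tends to zero if $\gamma/K^2\to0$ and to one if $\gamma/K^2\to\infty$, whereas every CE minimizer classifies perfectly. In every fixed dimension, as $\gamma\to0$, BCE minimizers concentrate on polylogarithmically many points while CE minimizers keep linearly many. For ten classes in the plane and 24 classes in space, we determine the BCE minimizers exactly at small $\gamma$. They have maximal intra-class compactness and inter-class separability, yet they merge the classes in pairs.

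## 1 Introduction

A classifier is usually trained with two aims: to label its samples correctly, and to produce features that are compact within classes and separated between them. Neural collapse (NC) achieves both. The features of each class coincide with its classifier vector, and these vectors form a simplex equiangular tight frame (ETF) (Papyan et al., 2020).

Li et al. (2026a) compare CE and BCE with respect to these aims in normalized spaces. Their Theorems 1 and 2 show that, when $d\ge K-1$, every global minimizer of either loss exhibits NC. The scale factor then affects the speed of training, and every minimizer classifies perfectly. They list the minima in lower dimension as an open problem.

An ETF does not fit in dimension $d<K-1$. Perfect classification remains possible, since any $K$ distinct unit vectors can serve as both features and classifiers. One might therefore expect that the minimizers of both losses still separate the classes. We prove that this fails for BCE, and we measure the failure. Our contributions are as follows.

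- We prove a lower bound on the scale factor that BCE needs. On the circle, for $\gamma\ge1$, every global minimizer has accuracy at most $C(\gamma/K^2)^c$, because most classes share their classifier exactly with another class. The order $K^2$ is sharp.
- We separate the two losses in every fixed dimension. As $\gamma\to0$, the minimizers of BCE converge to configurations with $\mathrm{polylog}(K)$ distinct points, and those of CE to configurations with $\Omega(K)$ distinct points.
- We give two exact examples. At small $\gamma$, the BCE minimizers are the doubled pentagon for $(d,K)=(2,10)$ and the doubled icosahedron for $(d,K)=(3,24)$. Both feature metrics of Li et al. are maximal there, and the accuracy is at most 50%.

All results concern the model of Li et al. (2026a), with independent features and classifiers and one learnable bias per class.

## 2 Related Works

**Minima of CE.** NC on the sphere was established by Lu and Steinerberger (2022) and Yaras et al. (2022). The former also show equidistribution as $K\to\infty$ when features and classifiers are tied. Jiang et al. (2024) study $d<K-1$ in the limit $\gamma\to\infty$ and obtain the regular polygon on the circle. Alcala et al. (2026) treat $d+2\le K\le2d$.

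**Minima of BCE.** Li et al. (2025, 2026a, 2026b) prove NC for BCE with weight decay, with normalization, and with class-wise averaging, always for $d\ge K-1$. For the related sigmoid contrastive loss, Lee et al. (2024) describe the optimum in high dimension with a fixed bias. Bangachev et al. (2025) describe the configurations whose loss tends to zero when the scale factor is trained. These works do not determine the minimizers at a given scale factor in low dimension.

**Clustering in energy minimization.** The principle that negative Fourier coefficients make repelling particles cluster comes from physics (Likos et al., 2007). Sütő (2011) proved that they force non-uniform ground states at high density. Bilyk et al. (2021) proved that minimizing measures on the circle are discrete for analytic kernels that are not positive definite up to a constant. They also used convexity in the negative modes to find discrete minimizers on spheres. We build on both ideas. Those theorems concern a fixed symmetric kernel, and either measures or the limit of infinite density. Here there are exactly $K$ particles, their interaction is asymmetric and varies with $K$ and $\gamma$, and the bound must be uniform up to $\gamma\asymp K^2$.

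## 3 Preliminaries

There are $K\ge3$ classes with $n$ samples each. The features $h_i^{(k)}$ and classifier vectors $w_j$ are free unit vectors in $\mathbb R^d$, $d\ge2$, and the biases $b_j$ are free real numbers. A sample of class $k$ with feature $h$ has decision scores $z_j=\gamma w_j^\top h-b_j$ and losses

$$\mathcal L_{\rm ce}=\log\sum_j e^{z_j}-z_k,\qquad \mathcal L_{\rm bce}=\log(1+e^{-z_k})+\sum_{j\ne k}\log(1+e^{z_j}).$$

Their averages over the samples are $f_{\rm ce}$ and $f_{\rm bce}$. Both attain their minima.

Let $\mathcal A\in[0,1]$ be the training accuracy, with ties broken by any fixed ordering of the classes. Let $N$ be the number of distinct classifiers $(w_k,b_k)$. At most $N$ labels are ever predicted, so $\mathcal A\le N/K$.

In terms of the class means $\bar h_k$, the compactness and separability of Li et al. (2026a) are

$$\mathcal E_{\rm com}=\frac12+\frac1{2K}\sum_k\|\bar h_k\|^2,\qquad \mathcal E_{\rm sep}=\frac12+\frac{\sum_k\|\bar h_k\|^2-\|\sum_k\bar h_k\|^2}{2K(K-1)}.$$

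Both take their NC values, which are the largest possible, whenever

$$h_i^{(k)}=w_k\ \text{ for all }i,k,\qquad \sum_kw_k=0.\tag{1}$$

## 4 Main Theoretical Results

### 4.1 Minima of Normalized CE and BCE on the Circle

We begin with CE as a baseline.

**Proposition 1.** *Let $d=2$ and $\gamma>0$. Every global minimizer of $f_{\rm ce}$ satisfies (1) and has equal biases, and its classifier vectors form a regular $K$-gon. In particular $\mathcal A=1$.*

*Proof.* Appendix A.2 reduces this to the bound of Cohn and Kumar (2007). ∎

Our main result shows that BCE needs a quadratically large scale factor to approach this accuracy.

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for $d=2$ and all $K$, $n$ and $\gamma\ge1$, every global minimizer of $f_{\rm bce}$ has the following properties.*

1. *$\mathcal A\le N/K\le C(\gamma/K^2)^c$.*
2. *If $\gamma\ge K^2$, then $\mathcal A\ge1-4e^{-4\gamma/K^2}$.*
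3. *If $\gamma\le K^c$, then $c\sqrt\gamma\le N\le\sqrt\gamma\,\exp\big(C(\log K)^{3/4}\big)$.*

*Proof.* Most arcs of length about $\gamma^{-1/2}$ can hold only a few distinct features, since otherwise the Hessian has a negative direction. The details are in Appendix A.3. ∎

**The source of the difference.** The following informal picture guides the proof. When $\gamma\ll K^2$, the decision scores are very negative, and

$$\log(1+e^z)=e^z-\tfrac12e^{2z}+\cdots.$$

The first term is the repulsion that also drives CE, and it spreads the classes evenly at the scale $\gamma^{-1/2}$. The second term is a weak attraction. Its range is shorter, so it dominates in a band of high frequencies. The loss therefore falls when nearby classes move onto common points.

### 4.2 Minima in Every Dimension

The same effect occurs in every dimension when the scale factor is small.

**Theorem 3.** *For each $d\ge2$ there are $c_d,C_d>0$ such that the following holds for all large $K$. Every limit point as $\gamma\to0$ of the features and classifier vectors of global minimizers, for either loss, satisfies (1). Its number $N_0$ of distinct classifier vectors satisfies*

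$$c_d(\log K)^{d-1}\le N_0\le C_d(\log K)^{2^{d-2}}\quad\text{for BCE},\qquad N_0\ge c_dK\quad\text{for CE}.$$

*Proof.* The BCE limits are extremal spherical designs of strength $\log_2K+O(1)$, and such designs have few distinct points. See Appendix A.4. ∎

The two BCE bounds have the same order for $d=2$ and $d=3$. Merging also occurs with few classes.

**Theorem 4.** *Let $(d,K)$ be $(2,10)$ or $(3,24)$, and let $\gamma>0$ be sufficiently small. Every global minimizer of $f_{\rm bce}$ satisfies (1) and has equal biases. Its classifier vectors are the vertices of a regular pentagon or a regular icosahedron, respectively, each used by exactly two classes.*

*Proof.* See Appendix A.5. ∎

Li et al. (2026a) observed low accuracy together with good feature metrics at small $\gamma$, and attributed it to perturbations during training. Theorem 4 shows that, in low dimension, this combination occurs at the exact optimum.

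## 5 Discussion, Limitation, and Future Work

**Higher dimensions.** We conjecture that the threshold in fixed dimension is $\gamma\asymp K^{2/(d-1)}$, but we prove this only for $d=2$. Theorem 3 concerns limit points and does not assert exact merging at positive $\gamma$. We expect its lower exponent $d-1$ to be the correct one.

**Scope.** The results concern global minimizers with unconstrained features, and the constants are not optimized. They are consistent with the theorems of Li et al. for $d\ge K-1$. They make no prediction at the large dimensions used in face recognition.

## 6 Conclusions

The agreement between the minimizers of CE and BCE depends on the feature dimension. On the circle, CE separates all classes at every scale factor, while BCE needs a scale factor of order $K^2$. In every fixed dimension, BCE concentrates the classes on polylogarithmically many points as the scale factor tends to zero, although compactness and separability approach their maxima.

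## Appendix A Proof of Theorems

### A.1 Basics

Given the classifiers, each feature minimizes its own loss term. Choosing any one sample from each class of a global minimizer therefore gives a global minimizer for $n=1$. We assume $n=1$ from now on.

Write $z_{jk}=\gamma w_j^\top h_k-b_j$, and let $\sigma$ be the sigmoid. For BCE put $s(x)=\log(1+e^x)$ and

$$F=Kf_{\rm bce}=\sum_{j,k}s(z_{jk})-\sum_kz_{kk}.$$

For CE put $s=\exp$ and $F=Kf_{\rm ce}+K$. This is the minimum of the same expression over all shifts $z_{jk}\mapsto z_{jk}-c_k$.

**Lemma A.1.** *At a global minimizer of either loss, $w_j^\top h_j>0$ for all $j$. For BCE, $(w_j,b_j)$ is the only stationary point on $S^{d-1}\times\mathbb R$ with $w^\top h_j>0$ of*

$$\Phi(w,b)=\sum_ks(\gamma w^\top h_k-b)+b-\gamma w^\top h_j.$$

*Hence $\sum_k\sigma(z_{jk})=1$, and classes with equal features have equal classifiers.*

*Proof.* For BCE, the $h_k$ are not all equal. Otherwise each $j$ would contribute at least $\min_b(Ks(-b)+b)$, and distinct vectors $w_k=h_k$ do better.

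Put $\sigma_k=\sigma(\gamma w^\top h_k-b)$. The equation $\partial_b\Phi=0$ means $\sum_k\sigma_k=1$. When it holds, $\nabla_w\Phi=-\gamma\xi$ with $\xi=h_j-\sum_k\sigma_kh_k$ and $\xi^\top h_j>0$. So the minimizers of the convex function $\Phi$ over $\|w\|\le1$ are exactly the points with $\partial_b\Phi=0$ and $w=\xi/\|\xi\|$. These are the stationary points in the statement. They form a convex set on which $\|w\|=1$, so $w$ is unique, and then so is $b$.

For CE, the $w_k$ are not all equal, since that gives $f_{\rm ce}\ge\log K$ and distinct vectors do better. The loss is convex in $h_j$, with gradient $-\gamma(w_j-\sum_kp_kw_k)$ for positive probabilities $p_k$. The same argument applies. ∎

Let $u_k=(w_k+h_k)/\|w_k+h_k\|$, and let $2\alpha_k<\pi/2$ be the angle between $w_k$ and $h_k$. For $\beta\in\mathbb R^K$ define

$$\Delta_{jk}=\|u_j-u_k\|^2-(w_j-w_k)^\top(h_j-h_k),$$

$$z'_{jk}=\gamma u_j^\top u_k-\beta_j-\beta_k,\qquad S(u,\beta)=\sum_{j,k}s(z'_{jk})-\sum_kz'_{kk}.$$

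For any symmetric doubly stochastic matrix $P$, all biases and shifts cancel in the identity

$$\sum P_{jk}z_{jk}-\sum z_{kk}=\sum P_{jk}z'_{jk}-\sum z'_{kk}+\frac\gamma2\sum P_{jk}\Delta_{jk}.\tag{2}$$

Write $E_b(u)$ for $S(u,\beta)$ with all $\beta_j=b/2$. Taking $w_k=h_k=u'_k$ and a common bias $b$ shows that $\min F\le E_b(u')$ for all $u'$ and $b$.

**Lemma A.2.** *We have $\Delta_{jk}\ge(1-\cos\alpha_j\cos\alpha_k)\|u_j-u_k\|^2$. For either choice of $s$, the function $S(u,\cdot)$ has a minimizer $\beta$. There $P_{jk}=s'(z'_{jk})$ is symmetric and doubly stochastic, and the loss corresponding to $s$ satisfies*

$$F\ge S(u,\beta)+\frac\gamma2\sum P_{jk}\Delta_{jk}.\tag{3}$$

*Proof.* Write $w_k,h_k=\cos\alpha_k\,u_k\pm\sin\alpha_k\,v_k$ with $\|v_k\|=1$. Then

$$(w_j-w_k)^\top(h_j-h_k)\le\cos\alpha_j\cos\alpha_k\|u_j-u_k\|^2+(\cos\alpha_j-\cos\alpha_k)^2-(\sin\alpha_j-\sin\alpha_k)^2.$$

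The last two terms have nonpositive sum because $\sin\le\cos$ on $[0,\pi/4]$.

Since $s(x)\ge(x+|x|)/K$, we have $S\ge\sum_k|z'_{kk}|/K-\gamma K$. So a minimizer exists, and stationarity makes the row sums of $P$ equal to one. (For $s=\exp$ this is Sinkhorn scaling.) Finally, (3) follows from (2) and the tangent inequality for $s$ at $z'_{jk}$. ∎

In particular, if $\Delta=0$ and the $u_k$ are not all equal, then $w_k=h_k=u_k$ for all $k$.

### A.2 Proof of Proposition 1

Let $p$ interpolate $e^{\gamma t}$ and its first derivative at the points $\cos(2\pi j/K)$, $0<j<K$. It has degree less than $K$. On $[-1,1]$ we have $p(t)\le e^{\gamma t}$, with equality only at those points. Cohn and Kumar (2007, Sections 5–6) prove that its Chebyshev coefficients $p_\ell$ are nonnegative. With $q_j=e^{-\beta_j}$ and mean $\bar q$, this gives

$$\sum q_jq_ke^{\gamma u_j^\top u_k}\ge p_0\Big(\sum q_j\Big)^2+(e^\gamma-p(1))\sum q_j^2\ge\bar q^{\,2}\big[K^2p_0+K(e^\gamma-p(1))\big].$$

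The bracket equals $\sum e^{\gamma u_j^{*\top}u_k^*}$ for the regular $K$-gon $u^*$. Also $\sum\beta_j\ge-K\log\bar q$. Thus $S(u,\beta)\ge E_{-2\log\bar q}(u^*)\ge\min F$.

At a minimizer, all these inequalities and (3) are equalities. Hence $u$ is a regular $K$-gon, $\beta$ is constant and $\Delta=0$. Equality in the tangent inequality gives $b_j+c_k=\beta_j+\beta_k$, so the biases are equal. ∎

### A.3 Proof of Theorem 2

Let $I_\ell$ denote the modified Bessel functions. Set

$$a=\gamma^{-1/2},\quad\varepsilon=\frac1{aK},\quad b_0=\log(KI_0(\gamma)),\quad\lambda=b_0-\gamma,\quad T=\min(\lambda^{3/4},\pi/a).$$

Then $\lambda=\log(1/\varepsilon)+O(1)$. For parts 1 and 3 we may assume that $\varepsilon$ is below a small absolute constant. All estimates are uniform in $\gamma\ge1$.

A quantity is *negligible* if it is $O(\varepsilon^c)$ for an absolute $c>0$. *Almost all* means all but a negligible fraction. Factors $e^{o(\lambda)}$ preserve negligibility.

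Let $\phi_k,\theta_k,\psi_k$ be the angles of $w_k,h_k,u_k$. In this subsection we give $\alpha_k$ a sign, so that $\phi_k=\psi_k+\alpha_k$ and $\theta_k=\psi_k-\alpha_k$. Put

$$Q_{jk}=\sigma(z_{jk}),\qquad G(z)=\frac{e^{\gamma\cos z}}{I_0(\gamma)},\qquad M(z)=\frac1K\sum_kG(z-\theta_k).$$

We use the following standard properties, valid for any fixed $C$:

- $G\lesssim1/a$ on $\mathbb R$, and $G\gtrsim1/a$ on $[-Ca,Ca]$.
- $|G(x+iy)|\lesssim G(x)$ for $|y|\le Ca$.
- The Fourier coefficients $\hat G_\ell=I_\ell(\gamma)/I_0(\gamma)$ are positive, and $\hat G_\ell\gtrsim1$ for $|\ell|\le C/a$.

Divide the circle into equal *cells* of length between $a/20$ and $a/10$. A cell is *good* if every cell $X$ within distance $(T+20)a$ of it satisfies the following conditions, with the constants supplied by Lemma A.4.

- **(G1)** $M(z)-1$ is negligible when $\operatorname{Re}z\in X$ and $|\operatorname{Im}z|\le9a$.
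- **(G2)** At least $c/\varepsilon$ classes have both $\theta_k$ and $\phi_k$ within distance $a$ of $X$.
- **(G3)** The sum of $Q_{jk}$, over all $j$ and all $k$ with $\theta_k$ within distance $4a$ of $X$, is at most $\varepsilon^{-2}$.

*Proof of Theorem 2.* Suppose that a good cell contains $R=\lceil\lambda^2e^{\pi T/2}\rceil$ distinct features. Lemma A.5 verifies the hypotheses of Lemma A.6 for

$$V(x)=aU'(ax),\qquad k(x,y)=2a^2\kappa_{12}(ax,ay),\qquad L=O(1/\varepsilon).$$

So the quantity in Lemma A.7 is at least $-e^{-c\lambda^2}$, which contradicts that lemma.

There are $O(1/a)$ good cells. By Lemma A.4, the other cells hold a negligible fraction of the features. Lemma A.1 now gives $N/K\lesssim\varepsilon R+\varepsilon^c$. Since $R=e^{o(\lambda)}$, part 1 follows.

If $\gamma\le K^c$ with $c$ small, a negligible fraction of the cells is less than one cell. Then all cells are good and $N\lesssim R/a$. Condition (G2) gives $N\gtrsim1/a$. This proves part 3.

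For part 2, put $x=\gamma/K^2\ge1$. Take the regular $K$-gon with $w_k=h_k$ and $b_k=\gamma-4x$. Since $1-\cos(2\pi j/K)\ge8j^2/K^2$ for $|j|\le K/2$, its loss is at most

$$e^{-4x}+2\sum_{j\ge1}e^{4x-8xj^2}\le4e^{-4x}.$$

A misclassified sample has loss at least $\min_z(s(z)+s(-z))>1$. The error rate of a minimizer is therefore at most $4e^{-4x}$. ∎

It remains to prove the lemmas. Apply Lemma A.2 with $s=\exp$ to the midpoints $u_k$ of the BCE minimizer. The resulting doubly stochastic matrix has the form $P_{jk}=q_jq_kG(\psi_j-\psi_k)/K$ with $q_j>0$. Let $\nu=\frac1K\sum_kq_k\delta_{\psi_k}$.

**Lemma A.3.** *Each of the following is $O(\varepsilon)$:*

$$\frac1K\sum_k(\sqrt{q_k}-1)^2,\quad\sum_\ell\hat G_\ell|\hat\nu_\ell-\delta_{\ell0}|^2,\quad\frac\gamma K\sum P_{jk}\Delta_{jk},\quad\frac1K\sum\big(\sqrt{P_{jk}}-\sqrt{Q_{jk}}\big)^2.$$

*Proof.* Take independent uniform vectors $w_k=h_k$ and bias $b_0$. Using $s\le\exp$ and taking expectations gives $\min F\le K(1+\lambda)+G(0)$.

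For $0<p<1$ we have $s(z)=pz+H(p)+\mathrm{KL}(p\,\|\,\sigma(z))$, where $H$ is the binary entropy. Also $H(p)\ge-p\log p+p-p^2$ and $\mathrm{KL}(p\|p')\ge(\sqrt p-\sqrt{p'})^2$. Apply these with $p=P_{jk}$, and use (2) with $z'_{jk}=\log P_{jk}$:

$$F\ge K(1+\lambda)-2\sum\log q_k+\frac\gamma2\sum P_{jk}\Delta_{jk}+\sum\big(\sqrt{P_{jk}}-\sqrt{Q_{jk}}\big)^2-\sum P_{jk}^2.$$

The matrix $P$ is positive semidefinite and stochastic, so $\sum P_{jk}^2\le\operatorname{tr}P$. Among the indices whose midpoints lie in one cell, choose $j$ with the largest $q_j$. Then $P_{kk}\lesssim P_{jk}$ for all these indices $k$. Each cell thus contributes $O(1)$ to the trace, and $\sum P_{jk}^2\lesssim1/a=K\varepsilon$.

Finally, $\sum\hat G_\ell|\hat\nu_\ell|^2=\frac1K\sum P_{jk}=1$, which gives

$$-\frac2K\sum\log q_k=\frac2K\sum(q_k-1-\log q_k)+\sum_\ell\hat G_\ell|\hat\nu_\ell-\delta_{\ell0}|^2.$$

Use $q-1-\log q\ge(\sqrt q-1)^2$ and compare the two bounds on $F$. ∎

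**Lemma A.4.** *Almost all cells are good, and almost all features lie in good cells.*

*Proof. Step 1: the midpoints are evenly spread.* By Lemma A.3 and Cauchy–Schwarz, $\frac1K\sum|q_k-1|\lesssim\sqrt\varepsilon$. For $|y|\le10a$, the number $\hat G_\ell e^{-2\ell y}$ is a Fourier coefficient of $G(\cdot+2iy)$ and is therefore $O(1)$. Parseval's identity gives

$$\|(G*\nu)(\cdot+iy)-1\|_2^2\lesssim\varepsilon.\tag{4}$$

For a union $Y$ of cells, it follows that $\nu(Y)\lesssim\int_YG*\nu\lesssim|Y|+\sqrt\varepsilon$. So a negligible fraction of the cells holds a negligible fraction of the midpoints.

The indicator of an arc half as long as a cell has a trigonometric minorant $\chi$ of degree $O(1/a)$, with $\hat\chi_0\gtrsim a$ and all $|\hat\chi_\ell|\lesssim a$. This is Selberg's minorant (Montgomery, 1994, Chapter 1). Lemma A.3 gives $\|\chi*\nu-\hat\chi_0\|_2^2\lesssim a^2\varepsilon$. Each cell of mass below $\hat\chi_0/2$ makes $\chi*\nu\le\hat\chi_0/2$ on an interval of half its length, and these intervals are disjoint. Hence almost all cells have $\nu$-mass $\gtrsim a$.

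*Step 2: features and classifiers are aligned.* Put $\eta=\varepsilon^{1/4}$. Call a pair $(j,k)$ *regular* if

$$|\log q_j|,\ |\log q_k|,\ |\log(Q_{jk}/P_{jk})|\le\eta,\qquad\Delta_{jk}\le a^2\eta^2.$$

By Lemma A.3, the other pairs have total $P$-mass $O(K\sqrt\varepsilon)$. By Step 1, for almost all $j$, the second cell on each side of the cell of $\psi_j$ carries mass $\gtrsim1$ in row $j$ of $P$. So almost every $j$ belongs to regular pairs $(j,k)$ and $(j,k')$ with

$$\tau=\psi_j-\psi_k\in[a/20,\,3a/10],\qquad\tau'=\psi_j-\psi_{k'}\in[-3a/10,\,-a/20].$$

Direct expansion gives

$$\Delta_{jk}=2(1-\cos\tau)\big(1-\cos(\alpha_j+\alpha_k)\big)+2\cos(\alpha_j+\alpha_k)\big(1-\cos(\alpha_j-\alpha_k)\big).$$

Both terms are nonnegative. Hence $\alpha_j+\alpha_k=O(\eta)$ and $\alpha_j-\alpha_k=O(a\eta)$, and likewise for $k'$.

Since $Q_{jk}\lesssim P_{jk}\lesssim\varepsilon$, we have $z_{jk}=\log P_{jk}+O(\eta)$. That is,

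$$\gamma\cos(\tau+\alpha_j+\alpha_k)-b_j=\gamma\cos\tau-b_0+O(\eta).$$

Subtract the same equation for $k'$, and put $\tau_\pm=(\tau\pm\tau')/2$. The result is

$$\sin\big(\tau_++2\alpha_j+O(a\eta)\big)\sin\big(\tau_-+O(a\eta)\big)=\sin\tau_+\sin\tau_-+O(a^2\eta).$$

Here $\tau_-\asymp a$, $|\tau_+|\le a/2$, and all angles lie in $[-1,1]$. Dividing by the second sine gives $\alpha_j=O(a\eta)$.

*Step 3: the three conditions.* Cauchy's estimate gives $\|G'(\cdot+iy)\|_1\lesssim1/a$ for $|y|\le10a$. Together with (4), this yields

$$\|M(\cdot+iy)-1\|_1\lesssim\sqrt\varepsilon+\frac1K\sum_k\min(1,|\alpha_k|/a),$$

which is negligible by Step 2. The mean value inequality on discs of radius $a$ and Markov's inequality give (G1) for almost all cells.

The classes with $|\log q_k|>\eta$ or $|\alpha_k|>a$ have negligible $\nu$-mass. After removing them, almost all cells still have mass $\gtrsim a$, which gives (G2).

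Since $\sum Q_{jk}=K$, the sum in (G3) has average $O(1/\varepsilon)$ over the cells. So (G3) also holds for almost all cells.

Passing to neighborhoods of radius $(T+20)a$ multiplies the number of exceptions by $O(T)$. Thus the union $Y$ of the cells that are not good has negligible length. The fraction of features in $Y$ is $O(\int_YM)$, which is negligible. ∎

Fix a good cell and rotate it to contain $0$. Write

$$\Omega_r=\{z:\ |\operatorname{Re}z|\le(T+1+r)a,\ |\operatorname{Im}z|\le ra\}.$$

**Lemma A.5.** *There are analytic functions $\phi,t,U$ on $\Omega_4$, real on the real axis, such that $(\phi(x)-x)/a$ and $t(x)$ are negligible and $U=O(1/\varepsilon)$. The kernel*

$$\kappa(x,y)=s\big(\gamma\cos(\phi(x)-y)-b_0-t(x)\big)$$

*is analytic and bounded by $1$ for $x\in\Omega_4$ and $|\operatorname{Im}y|\le4a$. Write $\kappa_{12}=\partial_x\partial_y\kappa$. If $x_1,\dots,x_R$ are distinct features in the cell, then $U'(x_i)=0$ and*

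$$\sum_ic_i^2U''(x_i)+2\sum_{i,j}c_ic_j\kappa_{12}(x_i,x_j)\ge0\qquad\text{for all }c\in\mathbb R^R.$$

*Proof.* For $z\in\Omega_8$ and complex $|t|\le1$, define

$$B(z,t)=\sum_ks\big(\gamma\cos(z-\theta_k)-b_0-t\big).$$

The exponential of the $k$-th argument is $O(G(\operatorname{Re}z-\theta_k)/K)=O(\varepsilon)$. So $B$ is analytic and $B=e^{-t}M(z)+O(\varepsilon M(\operatorname{Re}z))$. By (G1), $B-e^{-t}$ is negligible.

For a feature at angle $x$, with classifier angle $\phi$ and bias $b_0+t$, the stationarity equations of Lemma A.1 are

$$\partial_tB(\phi,t)+1=0,\qquad\partial_zB(\phi,t)+\gamma\sin(\phi-x)=0.$$

Put $\xi=(\phi-x)/a$. By Cauchy's estimates, these equations set $1-e^{-t}$ and $\sin(a\xi)/a$ equal to negligible analytic functions of $x\in\Omega_4$ and $|\xi|,|t|\le1/2$. The contraction principle gives a negligible solution $(\xi(x),t(x))$, analytic in $x$ and real for real $x$. By Lemma A.1, it gives the actual classifier of every class whose feature lies in the cell. The exponential of the argument of $\kappa$ is $O(\varepsilon)$, which proves the claims about $\kappa$.

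Next let $z_j(x)=\gamma\cos(x-\phi_j)-b_j$ and $A(x)=\sum_js(z_j(x))$. Fix a real $x\in\Omega_4$. Since $z_j''\ge-\gamma$, we have $z_j\ge z_j(x)-8$ on one of the intervals $[x-4a,x]$ and $[x,x+4a]$. By (G2), each interval contains $\gtrsim1/\varepsilon$ features. Therefore

$$\sigma(z_j(x)-8)\lesssim\varepsilon\sum_{k:\,|\theta_k-x|\le4a}Q_{jk}\le\varepsilon.$$

So each $e^{z_j(x)}$ is $O(\varepsilon)$, and their sum is $O(1/\varepsilon)$ by (G3). Adding an imaginary part of size at most $4a$ changes these bounds by a constant factor. Thus $A$ is analytic and $O(1/\varepsilon)$ on $\Omega_4$. Set

$$U(x)=A(x)+B(\phi(x),t(x))+t(x)+\gamma\big(1-\cos(\phi(x)-x)\big).$$

Choose one class at each $x_i$. Move these classes independently along the curve $x\mapsto(x,\phi(x),b_0+t(x))$, keeping the other classes fixed. The gradient of $F$ has entries $U'(x_i)$, and its Hessian has entries

$$\delta_{ij}U''(x_i)+\kappa_{12}(x_i,x_j)+\kappa_{12}(x_j,x_i).$$

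At a minimizer the gradient vanishes and the Hessian is positive semidefinite. ∎

The next lemma requires no separation between the points. This is why the theorem gives exact merging.

**Lemma A.6.** *Let $T\ge1$ and $\Omega=\{|\operatorname{Re}z|\le T+2,\ |\operatorname{Im}z|\le1\}$. Let $V$ and $k$ be analytic near $\Omega$ and $\Omega^2$, bounded there by $L$, and real at real points. Suppose that $V$ vanishes at distinct points $x_1,\dots,x_R\in[-\frac12,\frac12]$, and that*

$$\sum_ic_i^2V'(x_i)+\sum_{i,j}c_ic_jk(x_i,x_j)\ge0\qquad\text{for all }c\in\mathbb R^R.$$

*Then every complex function $g$ with $|g|\le1$ satisfies*

$$\operatorname{Re}\iint_{[-T,T]^2}k(x,y)\overline{g(x)}g(y)\,dx\,dy\ge-CLT^2(R+T^2)\exp\big(-cRe^{-\pi T/2}\big).$$

*Proof.* Let $\Pi(z)=\prod_i\tanh(\pi(z-x_i)/4)$. Its zeros in $\Omega$ are the $x_i$, and they are simple. Each factor has modulus $1$ on the horizontal sides of $\Omega$. Its modulus is at least $\rho_1=\tanh(\pi(T+\frac32)/4)$ on the vertical sides, and at most $\rho_0=\tanh(\pi(T+\frac12)/4)$ on $[-T,T]$. Put

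$$\delta=(\rho_0/\rho_1)^R\le\exp(-cRe^{-\pi T/2}).$$

On $[-T,T]$ we have $|\Pi|\le\delta\rho_1^R$ and $|\Pi'|\lesssim R\delta\rho_1^R$.

Define $L_i(x)=\Pi(x)/((x-x_i)\Pi'(x_i))$. For analytic $f$, the residue theorem gives

$$\sum_iL_i(x)f(x_i)=\frac1{2\pi i}\oint_{\partial\Omega}\Big(1-\frac{\Pi(x)}{\Pi(z)}\Big)\frac{f(z)}{z-x}\,dz.$$

Applying this in both variables, for $x,y\in[-T,T]$, gives

$$\sum_{i,j}L_i(x)L_j(y)k(x_i,x_j)=k(x,y)+O(LT^2\delta).$$

The function $V_1=V/\Pi$ is analytic. It is bounded by $L\rho_1^{-R}$ on $\Omega$, and so is its derivative on $[-T,T]$. For $x\ne y$, the residue theorem gives

$$\sum_iL_i(x)L_i(y)V'(x_i)=\frac1{2\pi i}\oint_{\partial\Omega}\frac{\Pi(x)\Pi(y)V_1(z)\,dz}{(z-x)(z-y)\Pi(z)}-\frac{\Pi(y)V_1(x)-\Pi(x)V_1(y)}{x-y}.$$

The right side is $O(L(R+T)\delta)$. Apply the hypothesis with $c_i=\int L_i\operatorname{Re}g$ and with $c_i=\int L_i\operatorname{Im}g$, and add the two inequalities. ∎

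**Lemma A.7.** *There is a function $g$ with $|g|\le1$ such that*

$$\operatorname{Re}\iint_{[-Ta,Ta]^2}\kappa_{12}(x,y)\overline{g(x)}g(y)\,dx\,dy\le-\exp(-C\lambda^{3/2}).$$

*Proof. Step 1: a band of negative Fourier coefficients.* For complex $|t|\le1$, the $\ell$-th Fourier coefficient of $s(\gamma\cos x-b_0-t)$ is

$$\hat s_\ell(t)=\sum_{r\ge1}(-1)^{r+1}e^{-rt}c_{r,\ell},\qquad c_{r,\ell}=\frac1re^{-rb_0}I_\ell(r\gamma).$$

Debye's estimate (DLMF, 10.41.3) states that, for large $\ell$ and uniformly in $x>0$,

$$I_\ell(x)\asymp(x^2+\ell^2)^{-1/4}\exp\big(\sqrt{x^2+\ell^2}-\ell\operatorname{arsinh}(\ell/x)\big).$$

Define $y_*>0$ by $\gamma\cosh y_*=b_0$, and put $\mu=\gamma\sinh y_*$. Then

$$\lambda b_0\le\mu^2\le2\lambda b_0,\qquad y_*\le a\sqrt{2\lambda},\qquad\sqrt\lambda\le a\mu\lesssim\lambda.$$

With $\Psi(v)=b_0-\sqrt{\gamma^2+v^2}+v\operatorname{arsinh}(v/\gamma)-y_*v$, Debye's estimate becomes

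$$c_{r,\ell}\asymp r^{-1}(r^2\gamma^2+\ell^2)^{-1/4}e^{-y_*\ell-r\Psi(\ell/r)}.$$

We have $\Psi(\mu)=\Psi'(\mu)=0$ and $\Psi''(v)=(\gamma^2+v^2)^{-1/2}$. So $\Psi''\ge1/(3b_0)$ on $[0,3\mu]$, and $\Psi''\le2/b_0$ on $[\mu/2,3\mu]$.

Let $\ell_0=\lfloor2\mu\rfloor$ and $\Lambda=\lambda^{2/5}/a=o(\mu)$, and consider the band $|\ell-\ell_0|\le\Lambda$. In this band, $\Psi(\ell/2)=O(\lambda^{4/5})$. For $r\ne2$ we have $|\ell/r-\mu|\ge\mu/4$, and hence $r\Psi(\ell/r)\ge r\lambda/96$. The term $r=2$ therefore dominates:

$$\hat s_\ell(t)=-c_{2,\ell}\big(e^{-2t}+O(e^{-c\lambda})\big).\tag{5}$$

Put $\Theta=\ell_0^2c_{2,\ell_0}$. Since $y_*\Lambda=o(\lambda)$, we have $\ell^2c_{2,\ell}=\Theta e^{o(\lambda)}$ throughout the band. Moreover,

$$a\Theta\ge e^{-2\mu y_*-o(\lambda)},\qquad\mu y_*\le2\lambda\sqrt{1+\lambda/\gamma}.\tag{6}$$

*Step 2: a localized test function.* If $Ta=\pi$, take $g(y)=e^{i\ell_0y}$. The terms containing $2^{-J}$ below are then absent. Otherwise $T=\lambda^{3/4}$, and we take

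$$g(y)=e^{i\ell_0y}\Big(\frac{\sin((p+\frac12)y)}{(2p+1)\sin(y/2)}\Big)^J,\qquad p=\Big\lceil\frac\pi{Ta}\Big\rceil,\quad J=\Big\lfloor\frac\Lambda p\Big\rfloor\gtrsim\lambda^{23/20}.$$

Then $|g(y)|\le(Ta/(2|y|))^J$ on $[-\pi,\pi]$, so $\int_{Ta\le|y|\le\pi}|g|\lesssim a2^{-J}$. In this case $\gamma\gtrsim\lambda^{3/2}$, and (6) gives $a\Theta\ge e^{-O(\lambda)}$.

In both cases the coefficients $\hat g_\ell$ are nonnegative, are supported in the band, and sum to one. Thus $|g|\le1$ and $\sum\hat g_\ell^2\ge1/(2\Lambda+1)$.

*Step 3: the quadratic form.* For real $|x|\le Ta$,

$$\frac1{2\pi}\int_{-\pi}^\pi\kappa_{12}(x,y)g(y)\,dy=\sum_\ell\hat g_\ell\big[\ell^2\phi'(x)\hat s_\ell(t(x))-i\ell t'(x)\hat s_\ell'(t(x))\big]e^{i\ell\phi(x)}.$$

By Lemma A.5 and Cauchy's estimates, $\phi'-1$, $t$, $t'/\ell$ and $\ell(\phi(x)-x)$ are negligible. By (5), the right side equals $-\sum\hat g_\ell\ell^2c_{2,\ell}e^{i\ell x}+O(\varepsilon^c\Theta)$.

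Integrate against $\overline{g(x)}$, and bound the tails using $|\kappa_{12}|\lesssim a^{-2}$. The double integral in the statement equals

$$-4\pi^2\sum_\ell\hat g_\ell^2\ell^2c_{2,\ell}+O(\varepsilon^ca\Theta)+O(T2^{-J}).$$

The sum is at least $a\Theta e^{-o(\lambda)}$, which dominates both errors. The claim follows from (6). ∎

### A.4 Proof of Theorem 3

In the rest of the appendix, $K$ and $d$ are fixed and $\gamma\to0$. Unsubscripted constants may depend on both. Define $b^\circ$ by $Ks'(-b^\circ)=1$.

Let $\Gamma_\ell$ be the Gegenbauer polynomials for $S^{d-1}$, normalized by $\Gamma_\ell(1)=1$. Put $D_\ell(u)=\sum_{j,k}\Gamma_\ell(u_j^\top u_k)$. This is the squared norm of the vector of harmonic moments of degree $\ell$, and $|\sum_k\Gamma_\ell(u_j^\top u_k)|\le D_\ell^{1/2}$. A $K$-tuple is an *$m$-design* if $D_1=\dots=D_m=0$.

We use two known facts. A $K$-point $m$-design exists whenever $K\ge C_dm^{d-1}$ (Bondarenko et al., 2013). Every $m$-design has at least $c_dm^{d-1}$ distinct points, because no nonzero spherical polynomial of degree at most $m/2$ vanishes on it (Delsarte et al., 1977).

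*Proof of Theorem 3.* Choose $b$ so that $s'(\gamma x^\top y-b)$ has spherical mean $1/K$. Then $b\to b^\circ$. By Taylor's theorem, for fixed $L$,

$$s(\gamma t-b)=\text{const}+\sum_{\ell=1}^L(e_\ell+o(1))\gamma^\ell\Gamma_\ell(t)+O(\gamma^{L+1}),$$

where $e_\ell$ is a positive multiple of $s^{(\ell)}(-b^\circ)$. The corresponding expansion of $s'$ bounds the residuals in Lemma A.8 by

$$r_j^2\lesssim\sum_{\ell=1}^L\gamma^{2\ell}D_\ell+\gamma^{2L+2}.$$

Comparing a minimizer with any tuple $u'$ therefore gives

$$\sum_{\ell=1}^L(e_\ell+o(1))\gamma^\ell D_\ell(u)+c\gamma\sum\Delta_{jk}\le\sum_{\ell=1}^L(e_\ell+o(1))\gamma^\ell D_\ell(u')+O(\gamma^{L+1}).$$

For CE, all $e_\ell$ are positive. Take $u'$ to be an $L$-design with $L\ge c_dK^{1/(d-1)}$. Every limit is then an $L$-design with $\Delta=0$. This gives (1) and $N_0\ge c_dK$.

For BCE, take $m$ from Lemma A.9 and $L=m+1$. Let $u'$ maximize $D_{m+1}$ among $K$-point $m$-designs. Every limit is then an $m$-design with $\Delta=0$. Since $e_{m+1}<0$, it also maximizes $D_{m+1}$ among these designs. The design bound and Lemma A.10 complete the proof. ∎

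**Lemma A.8.** *Let $b=b(\gamma)\to b^\circ$, and put $r_j=\sum_ks'(\gamma u_j^\top u_k-b)-1$. For small $\gamma$, every global minimizer satisfies*

$$F\ge E_b(u)-C\sum_jr_j^2+c\gamma\sum_{j,k}\Delta_{jk}.$$

*Proof.* The coercivity bound in Lemma A.2 is uniform, so $\beta$ is bounded and $P_{jk}\ge c$. On bounded sets, the diagonal terms make $S(u,\cdot)$ uniformly strongly convex. Its gradient at the constant vector $b/2$ is $-2r$. Hence $S(u,\beta)\ge E_b(u)-C\sum r_j^2$, and (3) applies. ∎

**Lemma A.9.** *For BCE there is an integer $m=\log_2K+O(1)$ such that $s^{(\ell)}(-b^\circ)>0$ for $1\le\ell\le m$ and $s^{(m+1)}(-b^\circ)<0$. It equals $4$ for $K=10$ and $5$ for $K=24$.*

*Proof.* With $x=1/(K-1)$ and the Eulerian polynomials $A_\ell$,

$$s^{(\ell)}(-b^\circ)=\sum_{r\ge1}(-1)^{r+1}r^{\ell-1}x^r=\frac{xA_{\ell-1}(-x)}{(1+x)^\ell}.$$

This is never zero, because $A_{\ell-1}$ is monic with integer coefficients and $-x$ is a rational non-integer.

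If $2^{\ell-1}x<1$, the terms decrease in size and the sum is positive. If $2^{\ell-1}x\ge2$ and $(3/2)^{\ell-1}x<1/2$, the sum is at most $x-2^{\ell-1}x^2+3^{\ell-1}x^3<0$. For large $K$, some $\ell\le\log_2K+3$ meets these two conditions.

The special values follow from the positivity criterion, $A_4(-1/9)=-64/9^3$ and $A_5(-1/23)=-2184/23^4$. ∎

**Lemma A.10.** *A $K$-point $m$-design that maximizes $D_{m+1}$ among such designs has at most $C_dm^{2^{d-2}}$ distinct points.*

*Proof.* Let $X$ be its set of points. Let $Z$ be an irreducible subvariety of the complex quadric $z^\top z=1$, of positive dimension, degree $\delta$ and codimension $r$ in $\mathbb C^d$. We claim that some polynomial of degree at most $d\delta+m$ vanishes on $X\cap Z$ but not on $Z$.

Generic projections show that $Z$ is cut out by polynomials of degree at most $\delta$ (Heintz, 1983). They also give $r$ such polynomials $f_1,\dots,f_r$ with independent differentials at a generic point of $Z$. If $Z\ne\bar Z$, one of the equations of $\bar Z$ proves the claim. So assume $Z=\bar Z$.

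Let $\mathcal V$ be the space of real polynomials of degree at most $m+1$ restricted to $Z$, modulo constants. At each point of $X$ that is a smooth point of $Z$, let one member of the design move in the real locus of $Z$. The change in the sums $\sum_kg(u_k)$, $g\in\mathcal V$, defines a map into $\mathcal V^*$.

Suppose that this map is a submersion at the given design. Its image then contains a neighborhood of zero. Polynomials of degree at most $m$ do not span $\mathcal V$, since otherwise the coordinate ring of $Z$ would be finite-dimensional. We can therefore keep all moments of degree at most $m$ fixed and change the harmonic moments of degree $m+1$ by either of two vectors $\pm v\ne0$. One sign increases $D_{m+1}$, a contradiction.

Hence some $g$ of degree at most $m+1$, nonconstant on $Z$, is critical on $Z$ at each of these smooth points. The Jacobian of $(f_1,\dots,f_r,g)$ has rank at most $r$ on $X\cap Z$, including at singular points of $Z$. It has rank $r+1$ at a generic point of $Z$. One of its maximal minors proves the claim.

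Start with the quadric and apply the claim to every component, repeatedly. Each round lowers the dimension by one. By Bézout's inequality, it replaces the total degree $\delta$ by at most $\delta(d\delta+m)$. After $d-1$ rounds, $X$ lies in a set of at most $C_dm^{2^{d-2}}$ points. ∎

### A.5 Proof of Theorem 4

We use Hermite interpolation, as Cohn and Kumar (2007) and Bilyk et al. (2022) do for tight designs. Let $u^*$ be the doubled pentagon or the doubled icosahedron. It is an $m$-design for the value $m=4$ or $m=5$ given by Lemma A.9. Its inner products are the zeros of

$$\omega(t)=(1-t)\big(t^2+\tfrac t2-\tfrac14\big)^2\quad\text{or}\quad\omega(t)=(1-t^2)\big(t^2-\tfrac15\big)^2,$$

respectively. This polynomial has degree $m+1$ and leading coefficient $-1$, and it is nonnegative on $[-1,1]$. Choose $b$ so that the residuals $r_j$ vanish at $u^*$. Then $b\to b^\circ$.

Let $p$ interpolate $s(\gamma t-b)$ at the zeros of $\omega$, counted with multiplicity. Since $s^{(m+1)}(-b^\circ)<0$, the remainder formula gives

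$$s(\gamma t-b)\ge p(t)+c\gamma^{m+1}\omega(t)\qquad\text{on }[-1,1].$$

The polynomial $p$ differs from the Taylor polynomial of degree $m$ by $O(\gamma^{m+1})$. So its $\ell$-th Gegenbauer coefficient is at least $c\gamma^\ell$ for $1\le\ell\le m$. Hence

$$E_b(u)-E_b(u^*)\ge c\,\mathcal R,\qquad\mathcal R=\sum_{\ell=1}^m\gamma^\ell D_\ell(u)+\gamma^{m+1}\sum_{j,k}\omega(u_j^\top u_k).$$

Interpolate $s'(\gamma t-b)$ at the same nodes. The remainder is $O(\gamma^{m+1}\omega)$ and the $\ell$-th coefficient is $O(\gamma^\ell)$. The constant coefficient is $1/K$, by the choice of $b$. Therefore $r_j^2\lesssim\gamma\mathcal R$. At a minimizer, Lemma A.8 gives

$$E_b(u^*)\ge F\ge E_b(u^*)+(c-C\gamma)\mathcal R+c\gamma\sum\Delta_{jk}.$$

For small $\gamma$ this forces $\mathcal R=0$ and $\Delta=0$. So $w_k=h_k=u_k$, and $u$ is an $m$-design whose inner products are zeros of $\omega$.

Apply the design property to the polynomial with simple zeros at the nodes other than $1$. This shows that each point of $u$ has the same multiplicity as in $u^*$, namely two. Five points on the circle at mutual angles at least $72^\circ$ form a regular pentagon. Twelve points on $S^2$ with inner products at most $1/\sqrt5$ form a regular icosahedron (Fejes Tóth, 1964). Finally, the equations $\sum_k\sigma(z_{jk})=1$ give $b_j=b$ for every $j$. ∎

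## References

Alcala, J., Andreeva, R., Kobzar, V. A., Mixon, D. G., Na, S., Sule, S., Xie, Y. (2026). Neural collapse in the orthoplex regime. arXiv:2603.20587.

Bangachev, K., Bresler, G., Noman, I., Polyanskiy, Y. (2025). Global minimizers of sigmoid contrastive loss. *NeurIPS*.

Bilyk, D., Glazyrin, A., Matzke, R., Park, J., Vlasiuk, O. (2021). Energy on spheres and discreteness of minimizing measures. *J. Funct. Anal.* 280.

Bilyk, D., Glazyrin, A., Matzke, R., Park, J., Vlasiuk, O. (2022). Optimal measures for p-frame energies on spheres. *Rev. Mat. Iberoam.* 38.

Bondarenko, A., Radchenko, D., Viazovska, M. (2013). Optimal asymptotic bounds for spherical designs. *Ann. of Math.* 178.

Cohn, H., Kumar, A. (2007). Universally optimal distribution of points on spheres. *J. Amer. Math. Soc.* 20.

Delsarte, P., Goethals, J. M., Seidel, J. J. (1977). Spherical codes and designs. *Geom. Dedicata* 6.

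DLMF. *NIST Digital Library of Mathematical Functions*.

Fejes Tóth, L. (1964). *Regular Figures*. Pergamon.

Heintz, J. (1983). Definability and fast quantifier elimination in algebraically closed fields. *Theoret. Comput. Sci.* 24.

Jiang, J., et al. (2024). Generalized neural collapse for a large number of classes. *ICML*.

Lee, C., Chang, J., Sohn, J. (2024). Analysis of using sigmoid loss for contrastive learning. *AISTATS*.

Li, Q., Xiao, H., Shen, L. (2025). BCE vs. CE in deep feature learning. *ICML*.

Li, Q., Xiao, H., Shen, L., Fan, W., Jia, X., Huang, Y. (2026a). Comparing classification and feature learning by analyzing their loss functions in normalized spaces with different scale factors. arXiv:2611.07741.

Li, Q., Xiao, H., Shen, L., Huang, Y. (2026b). Neural collapse on imbalanced datasets and open-set scenario. arXiv:2611.07753.

Likos, C. N., Mladek, B. M., Gottwald, D., Kahl, G. (2007). Why do ultrasoft repulsive particles cluster and crystallize? *J. Chem. Phys.* 126.

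Lu, J., Steinerberger, S. (2022). Neural collapse under cross-entropy loss. *Appl. Comput. Harmon. Anal.* 59.

Montgomery, H. L. (1994). *Ten Lectures on the Interface Between Analytic Number Theory and Harmonic Analysis*. AMS.

Papyan, V., Han, X. Y., Donoho, D. L. (2020). Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS* 117.

Sütő, A. (2011). Ground state at high density. *Comm. Math. Phys.* 305.

Yaras, C., Wang, P., Zhu, Z., Balzano, L., Qu, Q. (2022). Neural collapse with normalized features: A geometric analysis over the Riemannian manifold. *NeurIPS*.
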